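# Testing for jumps in very rough fractional processes: a sharp threshold and a multiplicative chaos limit for the likelihood ratio

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study tests for a jump at an unknown time, based on $n$ high-frequency observations of an integral fractional process whose Hurst exponent $H$ is of order $1/\log n$ or smaller. The critical jump size is $2\pi H\sqrt{\log n/(n^{2H}-1)}$ times the spot volatility, which is negligible compared with a single increment. Above this size, a weighted moving-sum test detects the jump and locates it up to $n^{-1+o(1)}$, without knowledge of $H$ or of the volatility. Below it, no test is consistent and the jump cannot be located, but non-trivial power remains, because the likelihood ratio converges to the total mass of a Gaussian multiplicative chaos. We determine the limiting power envelope, including the critical window when $H\log n$ has a positive limit. For Lévy jumps of any activity, the power attainable at vanishing level depends only on the largest jump.

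## 1 Introduction

This paper determines how large a jump must be to be detected in a discretely observed fractional process whose Hurst exponent is close to zero.

Bibinger and Sonntag (2023) consider the model
$$X_t=\int_0^t\sigma_s\,dB^H_s+J_t ,$$
with a fractional Brownian motion $B^H$ and a jump process $J$. They adapt the Gumbel test of Lee and Mykland (2008) to it. For fixed $H$, their test detects jumps of size $n^{-H+\varepsilon}$. The exponent $H$ cannot be improved, and $n^{-H}$ is the size of one increment.

The model is intended for log-volatilities, for which $H$ is typically near $0.1$ (Gatheral et al., 2018). Then $n^H$ is not large for realistic samples of daily data. In the data example of Bibinger and Sonntag, $n=7021$ and $H\approx0.21$, so that $H\log n\approx1.9$. We therefore ask what becomes of the testing problem when $H\log n$ stays bounded.

In this regime the increments do not shrink, and a jump of fixed size is eventually lost among them. Nevertheless, we show that jumps of vanishing size can be detected. The information about a jump is spread over about $\log n$ time scales, and all of them are needed to reach the sharp threshold. Below the threshold, the coarsest scales still provide some power. Our main result combines both effects in one limit theorem,
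$$L_n\ \xrightarrow{\ d\ }\ \Phi(-z)\,M_\gamma ,$$
for the likelihood ratio $L_n$ under the null hypothesis. Here $\Phi$ is the standard normal distribution function, $z$ is the rescaled distance of the jump size from the threshold, and $M_\gamma$ is the mass of an explicit Gaussian multiplicative chaos.

The limit $H\to0$ links rough volatility to the multifractal model of Bacry et al. (2001). Neuman and Rosenbaum (2018) show that $B^H$, suitably normalised, converges to a log-correlated field. They and Hager and Neuman (2022) study the chaos obtained by exponentiating this field, and Zarhali et al. (2026) test whether $H=0$ in a related model. These works do not treat jump detection. Our chaos is also a different one, since it is built from the *inverse* of the covariance of the increments.

For one elevated mean among independent normal variables, the factor $\Phi(-z)$ is classical (Ingster and Suslina, 2003). Hall and Jin (2010) showed that the inverse covariance governs sparse detection in weakly correlated noise. The closest statistical result is Theorem 1.3 of Arias-Castro et al. (2008), on detecting a path in a binary tree. There, too, some power remains below the threshold. Shamov (2016) identified the subcritical chaos of Kahane (1985) with the density of a randomly shifted Gaussian measure.

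These results suggest what to expect for an exactly log-correlated field. They do not cover sampled fractional processes, and for $H\log n\to c>0$ our threshold lies strictly below Kahane's critical value. An analogous interplay of coarse and fine scales occurs in two-speed branching Brownian motion (Bovier and Hartung, 2014). Our proof adapts the truncated second moment argument of Berestycki (2017). We know of no earlier detection threshold for fractional processes with vanishing $H$.

Section 2 sets out the model and Section 3 constructs the test. Section 4 contains the limit theorem for the likelihood ratio. Section 5 treats the level and power of the test, Lévy jumps and localization. Section 6 concludes, and the proofs are collected in Section 7.

## 2 Model, testing problem and assumptions

### 2.1 Observation model

Let $B^H$ be a fractional Brownian motion with $\mathbb E[(B^H_t-B^H_s)^2]=|t-s|^{2H}$. We observe $X_{i/n}$, $0\le i\le n$, where
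$$X=Y+J,\qquad Y_t=\int_0^t\sigma_s\,dB_s^H .$$
We write $\Delta_iX=X_{i/n}-X_{(i-1)/n}$ and $T=\log n$.

### 2.2 Testing problem

Put $\kappa(c)=2c/(e^{2c}-1)$, with $\kappa(0)=1$. Jump sizes are measured in units of
$$d_n=2\pi H\sqrt{\frac{T}{n^{2H}-1}}=\pi\sqrt{2H\kappa(HT)} .\tag{1}$$
We test
$$\mathrm H_0:\ J=0\qquad\text{against}\qquad \mathrm H_1:\ J_t=x_n\,d_n\,\sigma_\tau\,\mathbf 1\{t\ge\tau\}.$$
Unless stated otherwise, $\tau$ is uniform on $(0,1)$ and independent of $B^H$. Let $\mathbb P_0$ and $\mathbb P_1$ be the two laws of the observations, and let $L_n=d\mathbb P_1/d\mathbb P_0$.

The *power envelope* $\beta_n(\alpha)$ is the largest power of a level-$\alpha$ test, which may use $H$, $\sigma$ and $x_n$. It is an average over $\tau$, so it also bounds the power at the least favourable jump time.

### 2.3 Assumptions

The following conditions are in force throughout.

**Assumption 2.1.** The function $\sigma$ is deterministic, positive and Lipschitz continuous on $[0,1]$.

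This is the limiting form, as $H\to0$, of the Hölder regularity above $1-H$ required by Bibinger and Sonntag (2023).

**Assumption 2.2.** The exponent $H=H_n\in(0,1/2)$ satisfies $HT\to c\in[0,\infty)$, and $HT^A\to\infty$ for some $A<\infty$.

**Assumption 2.3.** The numbers $x_n\ge0$ satisfy $x_n\to x\in[0,\infty)$ and $\sqrt{2T}\,(x_n-1)\to z\in[-\infty,\infty]$.

Thus $z=-\infty$ if $x<1$, and $z=+\infty$ if $x>1$. Finite values of $z$ describe the critical window.

## 3 Construction of the test

For small $H$, the sampled path resembles white noise plus a log-correlated component of amplitude $\sqrt H$. Averaging removes the white noise and preserves a jump. We therefore start from the moving-sum differences of change-point analysis (see Eichinger and Kirch, 2018),
$$D_{m,j}X=\frac1m\sum_{i=0}^{m-1}\big(X_{(j+i)/n}-X_{(j-1-i)/n}\big)=\sum_k\Big(1-\frac{|k|}m\Big)_+\Delta_{j+k}X .$$
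For $m\ge 1/H$, the variance of $D_{m,j}Y$ is of order $H(m/n)^{2H}$, which changes only by a bounded factor as $m$ varies. So we do not select one window. We combine all windows, with inverse-variance weights on the logarithmic scale.

Let $\ell=\lceil\exp(T^{1/3})\rceil$ and $\bar m=\lfloor n/\ell\rfloor$. We estimate $H$ by the statistic whose robustness to jumps was studied by Bibinger and Sonntag (2023), and the local scale by a realized variance:
$$\hat H=\frac1{2\log2}\log\frac{\sum_{i=1}^{n-1}(\Delta_iX+\Delta_{i+1}X)^2}{\sum_{i=1}^n(\Delta_iX)^2},\qquad s_j^2=\frac1{2\bar m}\sum_{i=j-\bar m+1}^{j+\bar m}(\Delta_iX)^2 .$$
For $\bar m\le j\le n-\bar m$, set
$$S_j=\frac{\sum_{m=\ell}^{\bar m}m^{-1-2\hat H}D_{m,j}X}{\pi s_j\big(\hat H\sum_{m=\ell}^{\bar m}m^{-1-2\hat H}\big)^{1/2}},\tag{2}$$
with $S_j=0$ if $\hat H\le0$. The test is the following.

**(T)** Reject $\mathrm H_0$ if $\max_j|S_j|>\sqrt{2\log n}$.

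The jump time is estimated by $\hat\tau_n=n^{-1}\operatorname{argmax}_j|S_j|$.

## 4 The limit of the likelihood ratio

For $k\ge1$ and $t\in[0,1]$, let $\psi_k(t)=\sqrt{2/k}\,\sin(k\arccos(1-2t))$. Summing the Fourier series gives
$$K(s,t):=\sum_{k\ge1}\psi_k(s)\psi_k(t)=\log\frac{\big(\sqrt{s(1-t)}+\sqrt{t(1-s)}\big)^2}{|s-t|}.$$
Let $\xi_1,\xi_2,\dots$ be independent standard normal variables. For $\gamma\ge0$,
$$M_{\gamma,k}=\int_0^1\exp\Big(\gamma\sum_{l\le k}\xi_l\psi_l(t)-\frac{\gamma^2}2\sum_{l\le k}\psi_l(t)^2\Big)\,dt\tag{3}$$
is a positive martingale in $k$. Its almost sure limit $M_\gamma$ is the total mass of the Gaussian multiplicative chaos with kernel $\gamma^2K$.

**Theorem 1.** *Suppose that $c>0$ or $x\neq1$, and put $\gamma=x\sqrt{2\kappa(c)}$. Under $\mathrm H_0$,*
$$L_n\xrightarrow{\ d\ }\Phi(-z)\,M_\gamma .$$
*If $z<\infty$, then $\mathbb E[M_\gamma]=1$ and $M_\gamma>0$ almost surely.*

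Let
$$\Psi_\gamma(\alpha)=\inf_{t\ge0}\big(t\alpha+\mathbb E[(M_\gamma-t)_+]\big).$$
This is the power of the level-$\alpha$ Neyman–Pearson test in an experiment with likelihood ratio $M_\gamma$.

**Corollary 4.1.** *Under the conditions of Theorem 1, for every $\alpha\in(0,1)$,*
$$\beta_n(\alpha)\longrightarrow\Phi(z)+\Phi(-z)\,\Psi_\gamma(\alpha).$$
*If $z<\infty$ and $x>0$, then $\alpha<\Psi_\gamma(\alpha)<1$. If $x<1$, then $\mathbb P_0$ and $\mathbb P_1$ are mutually contiguous.*

For $c=0$, the critical jump size is asymptotically $\pi\sigma_\tau\sqrt{2H}$ and corresponds to Kahane's critical parameter $\gamma=\sqrt2$. It depends on the sample size only through $H$.

For $c>0$, fine scales are more informative than coarse ones. They reveal the jump while the chaos is still subcritical. Across a window of relative width $T^{-1/2}$, the envelope then rises from $\Psi_{\sqrt{2\kappa(c)}}(\alpha)<1$ to $1$.

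## 5 Asymptotic properties of the test

### 5.1 Level and power

**Theorem 2.**

1. *Under $\mathrm H_0$, the rejection probability of* (T) *tends to zero.*
2. *Under $\mathrm H_1$, for every fixed $\tau\in(0,1)$, the rejection probability is at least $\Phi(z)-o(1)$.*
3. *Let $J=\delta_nF$ with $d_n\le\delta_n\le1$, where $F$ is a deterministic càdlàg function of finite $q$-variation for some $q<\infty$. If $|F_\tau-F_{\tau-}|>\sigma_\tau$ for some $\tau\in(0,1)$, the rejection probability tends to one.*

Letting $\alpha\downarrow0$ in Corollary 4.1 shows that, under its conditions, no test of vanishing level has limiting power above $\Phi(z)$. The test (T) attains this bound without knowing $H$ or $\sigma$.

For comparison, a jump enters two second-order increments, whose standard deviation is asymptotically $\sqrt3\,\sigma_\tau n^{-H}$. To lift one of them above the critical value of the Gumbel test, the jump must have size about $\sigma_\tau n^{-H}\sqrt{6T}$. This exceeds $\sigma_\tau d_n$ by the factor $\sqrt{6(1-n^{-2H})}/(2\pi H)$, which grows at least like $\log n$.

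### 5.2 Lévy jumps

Infinitely many jumps below the threshold might be expected to reveal themselves jointly. The next theorem shows that they do not, even if they have infinite variation.

**Theorem 3.** *Let $\Lambda$ be a Lévy process without Gaussian part, independent of $B^H$, whose Lévy measure satisfies $\nu(\{-1,1\})=0$. Let $\beta_n^\Lambda$ be the power envelope against $J_t=d_n\int_0^t\sigma_s\,d\Lambda_s$. Then*
$$\lim_{\alpha\downarrow0}\limsup_{n\to\infty}\beta^\Lambda_n(\alpha)=1-e^{-\nu(\{|u|>1\})},$$
*and the power of* (T) *converges to this value. The alternative is contiguous to $\mathrm H_0$ if and only if $\nu(\{|u|>1\})=0$.*

### 5.3 Localization

Estimation of the jump time has the same threshold as detection.

**Proposition 5.1.** *Assume $\mathrm H_1$.*

1. *If $x>1$, then $\mathbb P(|\hat\tau_n-\tau|\le n^{-1+\varepsilon})\to1$ for every $\varepsilon>0$.*
2. *If $x<1$, then $\mathbb P(|\tilde\tau_n-\tau|\le\varepsilon_n)\to0$ for all estimators $\tilde\tau_n$ and all sequences $\varepsilon_n\to0$.*

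## 6 Conclusion

When $H\log n$ is bounded, jumps far smaller than a typical increment can be detected, but only by pooling all time scales. Below the critical size $\sigma_\tau d_n$, the remaining evidence for a jump is described by a multiplicative chaos, and it does not suffice to locate the jump.

Three points remain open. Theorem 1 excludes the doubly critical case $c=0$, $x=1$. We have shown that the part $\Phi(z)$ of the envelope is attained with unknown $H$ and $\sigma$, but we have not shown this for the remaining part. Finally, our error terms decay only logarithmically and the range of windows in (2) was chosen for the proofs, so applications would need a finite-sample calibration.

## 7 Proofs

Throughout, $n$ is large. Constants $C$ may change from line to line. They do not depend on $n$, on running indices, or on the parameters $\rho$, $b$ and $r_1$ introduced below. Note that $n^H\le C$ and $T^{-A}\le H\le C/T$.

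### 7.1 Groundwork on fractional Gaussian noise

Let $g_i=n^H\Delta_iB^H$, $i\in\mathbb Z$. Let $\Sigma$ be the covariance matrix of $g=(g_1,\dots,g_n)$, and put $Q=\Sigma^{-1}$. Write $I_i=((i-1)/n,i/n]$, and let $e_j$ be the $j$th unit vector. Fourier transforms of sequences and functions are $\hat a(\lambda)=\sum_ka_ke^{-\mathrm ik\lambda}$ and $\hat a(\omega)=\int a(t)e^{-\mathrm i\omega t}dt$.

Put $c_H=\Gamma(2H+1)\sin(\pi H)=\pi H(1+O(H))$. We use the standard spectral formulas (Pipiras and Taqqu, 2017)
$$\mathbb E[g_0g_k]=\frac1{2\pi}\int_{-\pi}^{\pi}e^{\mathrm ik\lambda}f(\lambda)\,d\lambda,\qquad f(\lambda)=4c_H\sin^2\frac\lambda2\sum_{l\in\mathbb Z}|\lambda+2\pi l|^{-1-2H},\tag{4}$$
and, for compactly supported $a$ of bounded variation,
$$\operatorname{Var}\Big(\int a\,dB^H\Big)=\frac{c_H}{2\pi}\int_{\mathbb R}|\omega|^{1-2H}|\hat a(\omega)|^2\,d\omega.\tag{5}$$

**Lemma 7.1.**

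1. *On $(0,\pi]$, the function $f$ is increasing, $f(\lambda)/\lambda^2$ is decreasing, and*
$$c_H\lambda^{1-2H}\le f(\lambda)\le c_H\lambda^{1-2H}+C\lambda^2 .$$
2. *The operator norm of $\Sigma$ is at most $2$. If $\chi$ is Lipschitz, the covariance matrix of $\big(\int_{I_i}(\chi_s-\chi_{i/n})\,dB^H_s\big)_{i\le n}$ has norm at most $2\operatorname{Lip}(\chi)^2n^{-2-2H}$.*

*Proof.* (1) The identity
$$|k|^{2H}=\frac{2H}{\Gamma(1-2H)}\int_0^\infty(1-e^{-a|k|})\,a^{-1-2H}da$$
writes the variogram as a mixture of AR(1) variograms. Hence
$$f(\lambda)=\frac{2H}{\Gamma(1-2H)}\int_0^\infty\frac{(1-\cos\lambda)\sinh a}{\cosh a-\cos\lambda}\,a^{-1-2H}da,$$
which gives both monotonicity statements.

For the lower bound, use $|\lambda+2\pi l|^{1-2H}\ge\lambda^{1-2H}$ and $\sum_l(\lambda+2\pi l)^{-2}=1/(4\sin^2(\lambda/2))$ in (4). For the upper bound, use $\sum_{l\ne0}|\lambda+2\pi l|^{-1-2H}\le C/H$.

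(2) Write $B^H(A)$ for the increment over an interval $A$. Increments over disjoint intervals are negatively correlated, while increments over nested intervals are non-negatively correlated. So the covariance matrix of the increments over disjoint intervals $A_i$ is diagonally dominant, and
$$\operatorname{Var}\Big(\sum_iv_iB^H(A_i)\Big)\le2\sum_iv_i^2|A_i|^{2H}.$$
This bounds $\Sigma$. The second claim follows from the same bound, Minkowski's inequality and the identity
$$\int_{I_i}(\chi_s-\chi_{i/n})\,dB^H_s=-\int_0^{1/n}\chi'_{(i-1)/n+u}\big(B^H_{(i-1)/n+u}-B^H_{(i-1)/n}\big)\,du.\qquad\square$$

For real sequences on $\mathbb Z$, put $\langle h,h'\rangle=\frac1{2\pi}\int_{-\pi}^\pi\hat h\,\overline{\hat h'}/f$. If $\|h\|<\infty$, the Cameron–Martin theorem says that shifting $(g_i)_{i\in\mathbb Z}$ by $h$ multiplies its law by $\exp(\mathcal I(h)-\|h\|^2/2)$. Here $\mathcal I$ is linear and centred Gaussian with covariance $\langle\cdot,\cdot\rangle$.

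Discarding coordinates cannot increase the Cameron–Martin norm of a shift. Therefore
$$Q_{jj}\le\|e_j\|^2\le CH^{-2},\qquad\operatorname{tr}Q\le CnH^{-2}.\tag{6}$$

Define $y_i=n^H\Delta_iX/\sigma_{i/n}$ and $\theta=x_nd_nn^H$. By (1),
$$\theta^2=\pi^2\gamma_n^2Hn^{2H},\qquad\text{where }\gamma_n^2=2x_n^2\kappa(HT)\to\gamma^2.\tag{7}$$

**Lemma 7.2.** *Under $\mathrm H_0$, the total variation distance between the laws of $y$ and $g$ tends to zero. Under $\mathrm H_1$, given $\tau$, the same holds for $y$ and $g+\theta e_{\lceil n\tau\rceil}$, uniformly in $\tau$.*

*Proof.* Under $\mathrm H_0$, Lemma 7.1 shows that the covariance matrix of $y-g$ has norm at most $Cn^{-2}$. Put $\xi=Q^{1/2}g$ and $\eta=Q^{1/2}(y-g)$. These vectors are jointly Gaussian, $\xi$ is standard, and
$$\mathbb E|\eta|^2\le Cn^{-2}\operatorname{tr}Q\to0 .$$
By Bessel's inequality, the squared Frobenius norm of $\operatorname{Cov}(\xi,\eta)$ is at most $\mathbb E|\eta|^2$. Thus $\operatorname{Cov}(\xi+\eta)-I\to0$ in Frobenius norm, and the Kullback–Leibler divergence tends to zero.

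Under $\mathrm H_1$, the jump adds $\theta(1+O(1/n))e_{\lceil n\tau\rceil}$ to $y$. By (6), the $O(1/n)$ term is a shift whose Cameron–Martin norm tends to zero. $\square$

### 7.2 Behaviour of the test statistic

Put $w_m=m^{-1-2H}$ and $w=\sum_{m=\ell}^{\bar m}w_m$. Then
$$w=\frac{1-n^{-2H}}{2H}+O(T^{1/3}),$$
which is of exact order $T$. Hence, by (1),
$$\frac{d_nn^H\sqrt w}{\pi\sqrt H}=\sqrt{2T}\,\big(1+O(T^{-2/3})\big).\tag{8}$$

For a set of windows $\mathcal M\subset\{\ell,\dots,\bar m\}$, define
$$a^{\mathcal M}_k=\sum_{m\in\mathcal M}w_m\Big(1-\frac{|k|}m\Big)_+,\qquad U_j^{\mathcal M}=\frac1{\pi\sqrt{Hw}}\sum_ka_k^{\mathcal M}g_{j+k}.$$
We omit $\mathcal M$ when it is the full set, so that $a_0=w$.

**Lemma 7.3.** *Uniformly in $\mathcal M$, $i$ and $j$,*
$$\operatorname{Var}(U_j^{\mathcal M})\le\Big(1+\frac CT\Big)\frac{a_0^{\mathcal M}}w,\qquad\operatorname{Var}(U_j^{\mathcal M}-U_i^{\mathcal M})\le C\,\frac{a_0^{\mathcal M}-a^{\mathcal M}_{j-i}}w .$$
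*Moreover, $\operatorname{Var}(U_j)\to1$.*

*Proof.* Let $0<\lambda\le\pi$. By the formula for the Fejér kernel,
$$0\le\hat a^{\mathcal M}(\lambda)\sin^2\frac\lambda2\le R(\lambda):=\sum_{m\ge\ell}m^{-2-2H}\sin^2\frac{m\lambda}2 .$$
Clearly $R\le2/\ell$. For a second bound, write $m^{-2H}=\lambda^{2H}(m\lambda)^{-2H}$ and use $\sum_{m\ge1}m^{-2}\sin^2(m\lambda/2)=\pi\lambda/4-\lambda^2/8$. This gives
$$R(\lambda)\le\lambda^{2H}\Big(\frac{\pi\lambda}4+\frac{\lambda^2}4\sum_{m<1/\lambda}\big((m\lambda)^{-2H}-1\big)\Big)\le\frac{\lambda^{1+2H}}4\Big(\pi+\frac{2H}{1-2H}\Big).$$
Apply the second bound to the term $l=0$ in (4), and the first to all other terms. We obtain
$$\hat a^{\mathcal M}f\le\pi c_H(1+CH)+C/\ell\le\pi^2H(1+C/T).$$
Now multiply by $\hat a^{\mathcal M}$, or by $2\hat a^{\mathcal M}(1-\cos((j-i)\lambda))$, and integrate. This yields the two upper bounds.

For the lower bound, $\hat a\le\sum_mmw_m\le n$, so $\frac1{2\pi}\int_{1/n<|\lambda|\le\pi}\hat a\ge w-1$. The Cauchy–Schwarz inequality and Lemma 7.1 give
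$$(w-1)^2\le\pi^2Hw\operatorname{Var}(U_j)\cdot\frac{\pi^{2H}-n^{-2H}}{2\pi Hc_H}=(1+o(1))\,w^2\operatorname{Var}(U_j).\qquad\square$$

**Lemma 7.4.** *Let $J$ be deterministic, with $\sup|J|\le C$ and $\sum_i(\Delta_iJ)^2\le Cn^{1-\varepsilon}$ for some $\varepsilon>0$. Then*
$$\max_j|S_j-U_j-\mu_j|=o_{\mathbb P}(1/T),\qquad\text{where}\quad\mu_j=\frac{n^H\sum_mw_mD_{m,j}J}{\pi\sigma_{j/n}\sqrt{Hw}}.$$

*Proof.* Call a term *negligible* if it is $O_{\mathbb P}(T^C/\ell)$ for some $C$.

The Gaussian variable
$$Y_t-Y_s-\sigma_s(B^H_t-B^H_s)=\int_s^t\sigma_u'(B_t^H-B_u^H)\,du$$
has standard deviation at most $C|t-s|$. By a union bound over the grid, both
$$\max_{m,j}|D_{m,j}Y-\sigma_{j/n}D_{m,j}B^H|\qquad\text{and}\qquad\max_i|n^H\Delta_iY-\sigma_{i/n}g_i|$$
are negligible. In the same way, $\max_{m,j}|D_{m,j}X|=O_{\mathbb P}(\sqrt T)$.

Since $\Sigma$ has bounded norm, Gaussian concentration shows that the root mean square of the $g_i$ over $2\bar m$ consecutive indices is $1+O_{\mathbb P}(\sqrt{T/\bar m})$, uniformly over all windows. Likewise, the mean squares of $\sigma_{i/n}g_i$ and of $\sigma_{i/n}(g_i+g_{i+1})$ over the whole sample equal $\int\sigma^2$ and $4^H\int\sigma^2$, up to $O_{\mathbb P}(n^{-1/2})$.

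The increments of $J$ change any of these root mean squares by at most $C(n^{1-\varepsilon}/\bar m)^{1/2}$. Hence $\hat H-H$ and $\max_j|n^Hs_j-\sigma_{j/n}|$ are negligible.

Insert these approximations in (2). Since $H$, $w$ and their reciprocals are bounded by powers of $T$, the total error is negligible. $\square$

*Proof of Theorem 2.* Lemma 7.3 and the normal tail bound give
$$\mathbb P\big(\max_j|U_j|>\sqrt{2T}-1/T\big)\le CT^{-1/2}.\tag{9}$$
Together with Lemma 7.4, this proves part 1.

Let $j^*=\lceil n\tau\rceil$. In part 2, (8) gives $\mu_{j^*}=x_n\sqrt{2T}+o(1)$. The claim follows because $U_{j^*}$ is asymptotically standard normal.

In part 3 we may take $q\ge2$. Hölder's inequality gives $\sum_i(\Delta_iF)^2\le Cn^{1-2/q}$, so Lemma 7.4 applies. Since $\bar m/n\to0$, we have $D_{m,j^*}F\to F_\tau-F_{\tau-}$ uniformly in $m\le\bar m$. By (8), $\liminf|\mu_{j^*}|/\sqrt{2T}>1$, which proves the claim. $\square$

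### 7.3 The likelihood ratio of a smoothed jump

From now on, $\mathbb P_0$, $\mathbb P_1$ and $L_n$ refer to the *reduced model*. In it, $y=g$ under $\mathrm H_0$, and $y=g+\theta e_j$ under $\mathrm H_1$, with $j$ uniform on $\{1,\dots,n\}$.

By Lemma 7.2, this changes the error probabilities of any test by $o(1)$. It also changes $\mathbb E_0[L_n\wedge t]=\int(d\mathbb P_1\wedge t\,d\mathbb P_0)$ by $o(1)$ for each $t$. It therefore does not affect the weak limit of $L_n$.

For $\varphi\in L^2[0,1]$, let $\varphi^{(n)}=(\int_{I_i}\varphi)_{i\le n}$ and
$$G_n(\varphi)=\theta\,(\varphi^{(n)})^\top Qg,\qquad G(\varphi)=\gamma\sum_k\xi_k\int_0^1\psi_k\varphi .$$

We need the classical fact that $K/\pi$ is the Green function of $(-\Delta)^{1/2}$ on $(0,1)$ with zero exterior condition (Blumenthal et al., 1961). In variational form, with $\mathcal E_0(a)=\frac12\int|\omega||\hat a(\omega)|^2d\omega$, it states that
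$$\sup_a\Big(2\int a\varphi-\mathcal E_0(a)\Big)=\frac1{\pi^2}\iint K(s,t)\varphi(s)\varphi(t)\,ds\,dt.\tag{10}$$
The supremum is over $a\in L^2(\mathbb R)$ vanishing outside $[0,1]$. By dilation and mollification, it may be restricted to $C_c^\infty(0,1)$.

**Lemma 7.5.** *For $\varphi\in L^2[0,1]$, we have $\operatorname{Var}G_n(\varphi)\le C\|\varphi\|_{L^2}^2$ and $\operatorname{Var}G_n(\varphi)\to\operatorname{Var}G(\varphi)$.*

*Proof.* Let $\mathcal E_H(a)=H^{-1}\operatorname{Var}(\int a\,dB^H)$. By (7), $\operatorname{Var}G_n(\varphi)=\pi^2\gamma_n^2\mathcal Q_n$, where
$$\mathcal Q_n=Hn^{2H}(\varphi^{(n)})^\top Q\varphi^{(n)}=\max_a\Big(2\int a\varphi-\mathcal E_H(a)\Big).$$
The maximum is over functions that are constant on each $I_i$ and vanish outside $[0,1]$.

Such functions satisfy $|\hat a|\le\|a\|_{L^2}$, so that $\int_{|\omega|>1}|\hat a|^2\ge(2\pi-2)\|a\|_{L^2}^2$. By (5), $\mathcal E_H(a)\ge\|a\|^2_{L^2}/C$. This proves the variance bound. It also shows that the maximisers $a_n$ are bounded in $L^2$.

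If $a_n\to a$ weakly along a subsequence, then $\hat a_n\to\hat a$ pointwise. Fatou's lemma gives $\liminf\mathcal E_H(a_n)\ge\mathcal E_0(a)$ along that subsequence. So $\limsup\mathcal Q_n$ is at most the value (10).

Conversely, let $a\in C_c^\infty(0,1)$, and let $\tilde a_n=a(i/n)$ on $I_i$. Lemma 7.1 gives $\mathcal E_H(\tilde a_n-a)\le C/(nH)\to0$, and dominated convergence gives $\mathcal E_H(a)\to\mathcal E_0(a)$. So $\liminf\mathcal Q_n$ is at least the value (10). $\square$

Put $\bar r=\lfloor T\rfloor+1$. Define the cut-off frequencies $\lambda_r=e^r/n$ for integers $0\le r<\bar r$, and $\lambda_{\bar r}=\pi$. Let $e_j^r$ be the sequence with Fourier transform $e^{-\mathrm ij\lambda}\mathbf 1\{|\lambda|\le\lambda_r\}$. Thus $e_j^{\bar r}=e_j$.

For a fixed integer $\rho$, the $i$th coordinate of $e_j^\rho$ is $n^{-1}k_\rho((i-j)/n)$, where $k_\rho(s)=\sin(e^\rho s)/(\pi s)$. Let $L_n^\rho$ be the likelihood ratio of the reduced model with $e_j$ replaced by the coordinates $1,\dots,n$ of $e^\rho_j$. With $\varphi_t=k_\rho(\cdot-t)$, put
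$$M^\rho=\int_0^1\exp\Big(G(\varphi_t)-\tfrac12\operatorname{Var}G(\varphi_t)\Big)\,dt .$$

**Lemma 7.6.** *Under $\mathbb P_0$, for fixed $\rho$ and $\rho'$, the pair $(L_n^\rho,L_n^{\rho'})$ is bounded in $L^2$ and converges in law to $(M^\rho,M^{\rho'})$. If $M^\rho$ converges in $L^1$ as $\rho\to\infty$, its limit is $M_\gamma$.*

*Proof.* The ratio $L_n^\rho$ is the average over $j$ of $\exp(G_n(\varphi)-\frac12\operatorname{Var}G_n(\varphi))$, evaluated at step functions within $O(1/n)$ of $\varphi_{j/n}$ in $L^2$.

By Lemma 7.5, these exponentials have bounded second moments. They are also Lipschitz in $\varphi$, as maps from $L^2[0,1]$ to $L^1(\mathbb P_0)$, uniformly in $n$. Since $t\mapsto\varphi_t$ is Lipschitz, both $L_n^\rho$ and $M^\rho$ are within $O(1/N+1/n)$ in $L^1$ of Riemann sums with $N$ terms. For fixed $N$, these sums converge jointly in law by Lemma 7.5. This proves the first statement.

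The conditional expectation $\mathbb E[M^\rho\mid\xi_1,\dots,\xi_k]$ is given by (3) with $\psi_l$ replaced by $k_\rho*(\psi_l\mathbf 1_{[0,1]})$. The function $\psi_l\mathbf 1_{[0,1]}$ is continuous and of bounded variation. By the Dirichlet–Jordan theorem, these convolutions converge uniformly on $[0,1]$ to $\psi_l$.

An $L^1$-limit $M$ of $M^\rho$ therefore satisfies $\mathbb E[M\mid\xi_1,\dots,\xi_k]=M_{\gamma,k}$ for all $k$. Hence $M=M_\gamma$. $\square$

### 7.4 Comparison of sharp and smoothed jumps

The following estimate is the main step in the proof of Theorem 1.

**Proposition 7.7.** *Suppose that $z<\infty$, and that $x<1$ or $c>0$. Put $p=\Phi(-z)$. Then*
$$\varepsilon_\rho:=\limsup_{n\to\infty}\mathbb E_0\big[(pL_n^\rho-L_n)_+\big]\longrightarrow0\qquad\text{as }\rho\to\infty .$$

*Proof.* We compare the two alternatives in the larger experiment in which all $y_i$, $i\in\mathbb Z$, are observed. In this experiment, different frequency bands are independent.

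**Step 1: frequency bands.** As reference measure $\mathbb P'$ we take the law of $(g_i)_{i\in\mathbb Z}+\theta e_0^0$. This recentring removes the lowest frequencies, which are almost the same for all jump times. For $1\le j\le n$, put
$$h_j^r=\theta(e_j^r-e_0^0),\qquad Z_j^r=\exp\big(\mathcal I(h_j^r)-\|h_j^r\|^2/2\big),\qquad Z_j=Z_j^{\bar r},$$
where $\mathcal I$ is centred under $\mathbb P'$. Thus $Z_j^r$ is the $\mathbb P'$-density of the law of $(g_i)+\theta e_j^r$.

The variables $\zeta_j^r=\mathcal I(h_j^r-h_j^{r-1})$ belonging to different levels $r\ge1$ are independent. They are also independent of the variables $\mathcal I(h^0_i)$. Their covariances are
$$v_r(i-j):=\operatorname{Cov}(\zeta_i^r,\zeta_j^r)=\frac{\theta^2}\pi\int_{\lambda_{r-1}}^{\lambda_r}\frac{\cos((i-j)\lambda)}{f(\lambda)}\,d\lambda .$$
Write $v_r=v_r(0)$ and $V_r=v_1+\dots+v_r$.

By (7) and Lemma 7.1,
$$\frac{\theta^2}{\pi f(\lambda)}\le(1+CH)\,\gamma_n^2\,\frac{(n\lambda)^{2H}}\lambda,\tag{11}$$
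and the ratio of the two sides tends to one uniformly for $\lambda\le1/\ell$. It follows that $v_r\le C$. Using $|e^{-\mathrm ij\lambda}-1|\le n\lambda$, it also follows that $\|h_j^0\|\le C$.

Let $q_n(s)=(e^{2HTs}-1)/(e^{2HT}-1)$. This function is convex, with $q_n(0)=0$ and $q_n(1)=1$. Integrating (11) gives
$$\frac{V_r}2\le x_n^2Tq_n\Big(\frac rT\Big)+C\quad(r\le T),\qquad\frac{V_r}2\le x_n^2r+C\quad(r\le\bar r),\qquad\frac{V_{\bar r}}{2T}\to x^2.\tag{12}$$

Since $1/f$ decreases, the second mean value theorem gives $|v_r(k)|\le2\theta^2/(\pi|k|f(\lambda_{r-1}))$. Since $f/\lambda^2$ decreases and $e\le\lambda_r/\lambda_{r-1}\le\pi e$, we have $v_r\ge\theta^2\lambda_{r-1}/(Cf(\lambda_{r-1}))$. Therefore
$$|v_r(k)|\le C\,v_r\,\frac{ne^{-r}}{|k|}.\tag{13}$$

Let $r_{ij}$ be the largest $r\in\{0,\dots,\bar r\}$ with $|i-j|\le ne^{-r}$. At most $Cn^2e^{-r}$ pairs have $r_{ij}=r$. By (13),
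$$\sum_{r>r_{ij}}|v_r(i-j)|\le C,\qquad\max_r|\langle h_i^r,h_j^r\rangle|\le C(1+r_{ij}).\tag{14}$$

**Step 2: truncation.** For $b\ge1$, define the event
$$\Omega_j=\big\{Z_j^r\le b\,e^r(1+r)^{-2}\text{ for all }0\le r\le\bar r\big\}.$$
We call its upper bound the *barrier*. Let $\mathcal F_\rho$ be generated by all $Z_i^r$ with $r\le\rho$, and put
$$\widetilde Z_j=Z_j\mathbf 1_{\Omega_j},\qquad\overline Z_j=\mathbb E'[\widetilde Z_j\mid\mathcal F_\rho].$$
We claim that for each $\varepsilon>0$ there is $b$ such that, for every $\rho$,
$$\limsup_n\ \max_j\ \mathbb E'\big[(pZ_j^\rho-\overline Z_j)_+\big]\le2\varepsilon.\tag{15}$$

Let $\mathbb P^j$ have density $Z_j$ with respect to $\mathbb P'$. Under $\mathbb P^j$ we may write
$$\log Z_j^r=\log Z_j^0+W(V_r)+V_r/2,$$
where $W$ is a standard Brownian motion and $\log Z_j^0$ is tight, uniformly in $j$.

Call a level $r$ *early* if $x<1$, or if $x=1$ and $r\le T-T^{3/4}$. There is $\kappa_0>0$ such that, at all early levels,
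$$V_r/2\le r-\kappa_0r^{3/4}+C.\tag{16}$$
For $x<1$ this is immediate from (12).

For $x=1$ we have $c>0$, so $q_n''$ is bounded away from zero. Hence $Tq_n(r/T)\le r-2\kappa_0\min(r,T-r)$ for some $\kappa_0>0$. Since $z<\infty$, we also have $x_n^2\le1+CT^{-1/2}$. At early levels,
$$rT^{-1/2}\le T^{-1/4}\min(r,T-r)\qquad\text{and}\qquad\min(r,T-r)\ge r^{3/4}.$$
So (16) follows from (12) in this case too.

Now $V_r\le Cr$, and $\sup_vW(v)/(1+v^{2/3})<\infty$ almost surely. By (16), we can choose $b$ so that the barrier is respected at all early levels with $\mathbb P^j$-probability at least $1-\varepsilon$. In particular,
$$\max_j\mathbb P^j(\Omega_j^c)\le\varepsilon\qquad\text{if }x<1.\tag{17}$$

If $x<1$, let $E$ be the sure event. If $x=1$, choose finite numbers $z''>z'>z$ with $\Phi(-z'')\ge p-\varepsilon$, and put
$$E=\big\{W(V_{\bar r})-W(V_\rho)\le-z''\sqrt{2T}\big\}.$$
By (12), $\mathbb P^j(E)\to\Phi(-z'')$. Uniformly over the levels that are not early,
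$$V_r/2\le r+z'\sqrt{2T}+O(T^{1/4}),\qquad W(V_r)-W(V_{\bar r})=O_{\mathbb P}(T^{3/8}).$$
On $E$, these levels therefore satisfy
$$\log Z_j^r\le r-(z''-z')\sqrt{2T}+o_{\mathbb P}(\sqrt T).$$
So they respect the barrier, except on an event of vanishing probability.

In both cases, $E$ is independent of $\mathcal F_\rho$ under $\mathbb P^j$, and
$$\mathbb P^j(E)\ge p-\varepsilon-o(1),\qquad\mathbb P^j(E\setminus\Omega_j)\le\varepsilon+o(1).$$
Since $\overline Z_j=Z_j^\rho\,\mathbb P^j(\Omega_j\mid\mathcal F_\rho)$, the expectation in (15) equals
$$\mathbb E^j\big[(p-\mathbb P^j(\Omega_j\mid\mathcal F_\rho))_+\big]\le(p-\mathbb P^j(E))_++\mathbb P^j(E\setminus\Omega_j).$$
This proves (15).

**Step 3: second moment.** We show that, for fixed $b$,
$$\lim_{\rho\to\infty}\limsup_n\ \mathbb E'\Big[\Big(\frac1n\sum_j(\widetilde Z_j-\overline Z_j)\Big)^2\Big]=0.\tag{18}$$
The expectation equals $n^{-2}\sum_{i,j}\mathbb E'[\widetilde Z_i\widetilde Z_j-\overline Z_i\overline Z_j]$. Fix an integer $r_1\ge1$ and split the sum according to whether $r_{ij}\ge r_1$.

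For the close pairs, let $r=r_{ij}$ and bound $Z_i^r$ by the barrier. Independence of the bands and (14) give
$$\mathbb E'[\widetilde Z_i\widetilde Z_j]\le\frac{be^r}{(1+r)^2}\,\mathbb E'\Big[Z_j^r\,\frac{Z_i}{Z_i^r}\,\frac{Z_j}{Z_j^r}\Big]=\frac{be^r}{(1+r)^2}\exp\Big(\sum_{r'>r}v_{r'}(i-j)\Big)\le\frac{Cbe^r}{(1+r)^2}.$$
Counting pairs, we obtain
$$\frac1{n^2}\sum_{r_{ij}\ge r_1}\mathbb E'[\widetilde Z_i\widetilde Z_j]\le\frac{Cb}{r_1}.\tag{19}$$

The remaining pairs satisfy $|i-j|>ne^{-r_1}$. By (13), $|v_r(i-j)|\le Cv_re^{r_1-r}$. With the levels $r\le\rho$ held fixed, exponential tilting gives
$$\mathbb E'[\widetilde Z_i\widetilde Z_j\mid\mathcal F_\rho]=Z_i^\rho Z_j^\rho\exp\Big(\sum_{r>\rho}v_r(i-j)\Big)\,\Pi_1(\Omega_i\cap\Omega_j),\qquad\overline Z_i\overline Z_j=Z_i^\rho Z_j^\rho\,\Pi_0(\Omega_i\cap\Omega_j).$$
Under both $\Pi_0$ and $\Pi_1$, the pairs $(\zeta_i^r,\zeta_j^r)$, $r>\rho$, are independent and Gaussian with variances $v_r$. Under $\Pi_0$ their means are $v_r$ and their covariance is zero. Under $\Pi_1$ their means are $v_r+v_r(i-j)$ and their covariance is $v_r(i-j)$.

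For large $\rho-r_1$, the Kullback–Leibler divergence of $\Pi_1$ from $\Pi_0$ is
$$\sum_{r>\rho}\Big(\frac{v_r(i-j)^2}{v_r}-\frac12\log\Big(1-\frac{v_r(i-j)^2}{v_r^2}\Big)\Big)\le Ce^{2(r_1-\rho)}.$$
By Pinsker's inequality and (14),
$$\mathbb E'[\widetilde Z_i\widetilde Z_j-\overline Z_i\overline Z_j]\le Ce^{r_1-\rho}\exp\langle h_i^\rho,h_j^\rho\rangle\le Ce^{Cr_1-\rho}.$$
The expectation in (18) is thus at most $Cb/r_1+Ce^{Cr_1-\rho}$. Letting $\rho\to\infty$ and then $r_1\to\infty$ proves (18).

**Step 4: conclusion.** The event $\{pL_n^\rho>L_n\}$ is also an event of the larger experiment. Together with $Z_j\ge\widetilde Z_j$, this gives
$$\mathbb E_0[(pL_n^\rho-L_n)_+]\le\mathbb E'\Big[\Big(\frac1n\sum_j(pZ_j^\rho-Z_j)\Big)_+\Big]\le\max_j\mathbb E'[(pZ_j^\rho-\overline Z_j)_+]+\mathbb E'\Big|\frac1n\sum_j(\overline Z_j-\widetilde Z_j)\Big| .$$
By (15) and (18), $\limsup_\rho\varepsilon_\rho\le2\varepsilon$. Since $\varepsilon$ was arbitrary, the proof is complete. $\square$

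### 7.5 Proofs for the likelihood ratio

*Proof of Theorem 1.* Let $A_n$ be the acceptance region of (T), and let $p=\Phi(-z)$. By Theorem 2 and Fatou's lemma,
$$\mathbb P_0(A_n)\to1,\qquad\limsup_n\mathbb E_0[L_n\mathbf 1_{A_n}]\le p.$$
If $p=0$, it follows that $L_n\to0$ in probability.

Now let $p>0$, so that Proposition 7.7 applies. Since $L_n^\rho$ has mean one and is bounded in $L^2$, we have $\mathbb E_0[L_n^\rho\mathbf 1_{A_n}]\to1$. The identity $|u-v|=(u-v)+2(v-u)_+$ then gives
$$\limsup_n\mathbb E_0\big[|L_n-pL_n^\rho|\,\mathbf 1_{A_n}\big]\le2\varepsilon_\rho.\tag{20}$$
Apply this with $\rho$ and with $\rho'$. By Lemma 7.6,
$$\mathbb E|M^\rho-M^{\rho'}|\le2(\varepsilon_\rho+\varepsilon_{\rho'})/p.$$
So $M^\rho$ converges in $L^1$. By Lemma 7.6 its limit is $M_\gamma$, and hence $\mathbb E[M_\gamma]=1$. Letting first $n\to\infty$ and then $\rho\to\infty$, we conclude from (20) that $L_n\to pM_\gamma$ in law.

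Each $\psi_k$ is bounded, so $\{M_\gamma>0\}$ is a tail event of $(\xi_k)$. It has positive probability, and therefore probability one. $\square$

*Proof of Corollary 4.1.* By the Neyman–Pearson lemma,
$$\beta_n(\alpha)=\inf_{t\ge0}\big(t\alpha+1-\mathbb E_0[L_n\wedge t]\big).$$
The infimum may be restricted to $t\le1/\alpha$. On this interval, $\mathbb E_0[L_n\wedge t]\to\mathbb E[(pM_\gamma)\wedge t]$ uniformly. For $p=0$ the limit of $\beta_n(\alpha)$ is therefore $1$. For $p>0$, the substitution $t=ps$ shows that it is $1-p+p\Psi_\gamma(\alpha)$.

If $z<\infty$ and $x>0$, then $M_\gamma$ is positive with mean one. It is not constant, since $M_{\gamma,1}$ is not. This gives $\alpha<\Psi_\gamma(\alpha)<1$. For $x<1$ we have $p=1$, and mutual contiguity follows from Le Cam's first lemma. $\square$

### 7.6 Proof for Lévy jumps

*Proof of Theorem 3.* The semimartingale $F=\int\sigma\,d\Lambda$ has finite $q$-variation for every $q>2$ (Lépingle, 1976). Condition on $\Lambda$ and apply part 3 of Theorem 2. This shows that the power of (T) is asymptotically at least $1-e^{-\nu(\{|u|>1\})}$, the probability of a jump of modulus above one.

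Given that there is no such jump, $\Lambda$ is a Lévy process with all jumps in $(-1,1)$. All assertions therefore follow once we prove contiguity for such a process. In the rest of the proof, $\theta=d_nn^H$.

The jumps add to $y$ the vector $\theta(\Delta_i\Lambda)_i$ and a remainder with coordinates $\theta\int_{I_i}(\sigma_s/\sigma_{i/n}-1)\,d\Lambda_s$. The expected squared Euclidean norm of the remainder is $O(n^{-2})$. By (6) and Lemma 7.2, we may thus assume that $y=g+\theta(\Delta_i\Lambda)_i$.

Condition on the jump sizes $u_k$, ordered by decreasing modulus. They satisfy $\sum_ku_k^2<\infty$ and determine $\Lambda_1$. By the Lévy–Itô decomposition,
$$\Lambda_t=t\Lambda_1+\sum_ku_k\big(\mathbf 1\{t\ge\tau_k\}-t\big),$$
with independent uniform times $\tau_k$. By dominated convergence, it suffices to prove contiguity conditionally on the sizes.

*Finitely many terms.* A linear drift is a shift of bounded Cameron–Martin norm, by Lemma 7.5. A single jump with $|u_k|<1$ gives a contiguous alternative, by Corollary 4.1 and symmetry. Contiguity is transitive and is preserved when the same independent vector is added on both sides. Hence the drift together with the first $k_0$ terms of the series gives a contiguous alternative, for every $k_0$.

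*The remaining terms.* Write $h_j=h_j^{\bar r}$ and $\bar h=n^{-1}\sum_jh_j$. One term of size $u$ shifts $g$ by $u(h_j-\bar h)$, with $j$ uniform. The numbers $N_{ij}=\langle h_i-\bar h,h_j-\bar h\rangle$ sum to zero. They satisfy $|N_{ij}|\le C(1+r_{ij})$ by (14), whose proof only used that $x_n$ is bounded.

For small $|u|$, the chi-square divergence caused by this shift is therefore at most
$$\frac1{n^2}\sum_{i,j}\big(e^{u^2N_{ij}}-1-u^2N_{ij}\big)\le Cu^4\sum_{r\ge0}e^{-r}(1+r)^2e^{Cu^2(1+r)}\le Cu^4 .$$
Its effect in total variation is at most $Cu^2$. Adding the independent terms one at a time, we see that all terms with $k>k_0$ change the law of $y$ by at most $C\sum_{k>k_0}u_k^2$, uniformly in $n$. Letting $k_0\to\infty$ proves contiguity. $\square$

### 7.7 Proof for localization

*Proof of Proposition 5.1.* (1) It suffices to fix $\tau\in(0,1)$ and $\varepsilon\in(0,1)$, and to show that the maximiser lies within $n^\varepsilon$ of $j^*=\lceil n\tau\rceil$ with probability tending to one.

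By (8), uniformly in $j$,
$$0\le\mu_j=\sqrt{2T}\,\big(x\,a_{j-j^*}/w+o(1)\big).$$
Lemma 7.4 and (9) give $\max_j(-S_j)\le\sqrt{2T}+o_{\mathbb P}(1)$, whereas $S_{j^*}=\sqrt{2T}(x+o_{\mathbb P}(1))$. So we only need to compare $S_j$ with $S_{j^*}$.

For $u>0$, let $\bar q(u)=\lim_nw^{-1}\sum_{\ell\le m\le\bar m\wedge n^u}w_m$. For $u\le1$ this equals $(1-e^{-2cu})/(1-e^{-2c})$, or $u$ if $c=0$. For $u\ge1$ it equals one. The function $\bar q$ is continuous, and $\bar q(u)\ge u$ on $[0,1]$. Since $x>1$, there is $\eta>0$ such that
$$\sqrt{(u+\eta)\,\bar q(u+2\eta)}<x\,\bar q(u)\qquad\text{for all }u\in[\varepsilon,1].\tag{21}$$

Cover the indices with $|j-j^*|\ge n^\varepsilon$ by finitely many shells $n^u\le|j-j^*|\le n^{u+\eta}$, with $u\in[\varepsilon,1]$. On such a shell,
$$\mu_{j^*}-\mu_j\ge\sqrt{2T}\,(x\bar q(u)-o(1)).$$
Write $U_j=U_j'+U_j''$, where $U_j'$ contains the windows $m\le n^{u+2\eta}$. By Lemma 7.3,
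$$\operatorname{Var}(U_j')\le\bar q(u+2\eta)+o(1),\qquad\operatorname{Var}(U_j''-U_{j^*}'')\le Cn^{-\eta}.$$
A union bound over the shell gives
$$\max_j(U_j-U_{j^*})\le\sqrt{2T}\,\Big(\sqrt{(u+\eta)\bar q(u+2\eta)}+o_{\mathbb P}(1)\Big).$$
By (21), $S_j<S_{j^*}$ throughout the shell with probability tending to one.

(2) By Lemma 7.2, we may work in the reduced model, and we use the notation of Section 7.4. Fix $\varepsilon>0$ and choose $b$ as in (17). The probability in question is at most
$$\mathbb E'\Big[\frac1n\sum_jZ_j\mathbf 1\{|j-n\tilde\tau_n|\le n\varepsilon_n+1\}\Big]\le\varepsilon+\Big(\frac1{n^2}\sum_{|i-j|\le2n\varepsilon_n+2}\mathbb E'[\widetilde Z_i\widetilde Z_j]\Big)^{1/2},$$
by (17) and the Cauchy–Schwarz inequality. For any fixed $r_1$, all pairs in the last sum eventually satisfy $r_{ij}\ge r_1$. The last term therefore tends to zero by (19). Since $\varepsilon$ was arbitrary, the claim follows. $\square$
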